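# Sharp Worst-Case Limits of Utility-Based Policy Learning under the Product Bound on Counterfactual Harm

Claude

*Autonomous unpublished manuscript*

## Abstract

A harm budget limits the fraction of individuals whom a treatment policy makes worse off. For binary treatment and binary potential outcomes with non-negative conditional correlation, Li et al. (2023) bound this fraction by a product of two risks, and show that a treatment cost reduces the bound. We determine how far such adjustments of the utility can go. Our measure is the worst-case fraction of the optimal welfare gain retained when the product bound must be at most $\lambda<1/4$. The best constant cost retains exactly $4\lambda$, and the best function of the conditional average treatment effect retains exactly $16\lambda/(1+12\lambda)$. The best lottery over menus of $k+1$ utilities common to all units loses the fraction

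$$\Phi\Big(\frac{L+O(\log L)}{k}\Big),\qquad L=\log\frac1\lambda,\qquad \Phi(\Delta)=\max_{0\le D\le\Delta}\Big(1-\frac D\Delta\Big)\tanh^2\frac D2,$$

as $\lambda\to0$, uniformly in $k$. The lower bound extends to adaptively chosen, covariate-dependent utilities when the designer's side information is small relative to the number of covariate values. All lower bounds hold in populations where the product bound equals the true harm.

## 1. Introduction

Most policy learning methods maximize the expectation of a utility of the observed outcome (Kitagawa & Tetenov, 2018; Athey & Wager, 2021). Counterfactual harm depends on both potential outcomes: a unit is harmed if it fails under treatment and would have succeeded without it (Kallus, 2022). A practitioner with a utility maximizer may still hope to control harm by changing the utility.

Li et al. (2023) study this possibility. They show that policies based on the conditional average treatment effect (CATE), and policies used in recommendation, can violate a harm budget. They also prove that a larger CATE or a larger cost gives a smaller bound on harm (their Theorem 5.5 and Corollary 5.6). They then propose a learner with an explicit constraint. Since a sufficiently large cost meets any budget, the remaining question is how much welfare is lost by adjusting the utility instead of imposing the constraint.

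The answer depends on the shape of the optimal policy. It thresholds the conditional odds ratio, so its boundary in the plane of the two outcome risks is a hyperbola. Utility maximization divides this plane into convex cells. We construct populations on which every such division loses welfare, and utilities whose loss matches it as $\lambda\to0$.

Our contributions, for binary treatment and outcome under the product bound, are as follows.

- We find the exact worst-case guarantees of a tuned constant cost and of an arbitrary function of the CATE. Adding the constant-cost rewards of Li et al. (2023) does not improve the second guarantee.
- We prove asymptotically matching bounds for menus of utilities common to all units. Lotteries over ordinary utilities retain a fraction $(1+o(1))\log L/L$. Relative loss $\varepsilon$ requires $(1+o(1))L/\sqrt{27\varepsilon}$ options as $\lambda,\varepsilon\to0$.
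- We extend the bounds to algorithms that call an exact utility maximizer with covariate-dependent utilities. With bounded side information and many covariate values, the number of calls needed is $\log_2(L/\sqrt\varepsilon)+O(1)$ in the same limit.

## 2. Related Work

**Policy Learning with Harm Constraints.** Kallus (2022) gives sharp Fréchet bounds on the fraction negatively affected (FNA). Li et al. (2023) use the smaller product bound, and Wu et al. (2024) allow a range of correlations. Ben-Michael et al. (2022) learn policies with asymmetric counterfactual utilities. Wu et al. (2025) derive the optimal constrained rule, Scauda et al. (2026) study priority orderings under a harm budget, and Jin & Egami (2026) give distribution-free guarantees. We take the form of the optimal rule from this literature and ask how well utility maximization can approximate it.

**Limits of Observed-Outcome Objectives.** Richens et al. (2022) prove that, with three suitably outcome-dependent actions, every factual objective selects a needlessly harmful action after some distribution shift. Koch & Imai (2025) show that, without restrictions on the joint law, counterfactual risk differences are identified exactly for losses that are additive in the potential outcomes. These are the closest impossibility results, and neither quantifies the welfare lost at a given budget. Our bounds do so, allow tuning to the population, and hold even when harm is identified. We know of no earlier approximation ratios for this problem.

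**Sources of the Techniques.** Finite elicitation problems have convex cells (Lambert & Shoham, 2009), and menu size is a standard complexity measure for auctions (Hart & Nisan, 2013). The order $k^{-2}$ is classical for polygonal approximation of a fixed curve (McClure & Vitale, 1975). Our proofs use a weighted form of the midpoint obstruction of Lubin et al. (2022), systematic sampling (Madow, 1949), and a product argument for decision trees in the manner of Nisan et al. (1999).

## 3. Preliminaries

### 3.1. Notation and Setup

Let $X$ be the covariates, $T$ a binary treatment, and $Y(0),Y(1)$ binary potential outcomes, with 1 the favorable value. Put $\mu_t(x)=\mathbb E[Y(t)\mid X=x]$. The *type* of a unit is

$$z=(a,b)=(\mu_0(X),\,1-\mu_1(X))\in[0,1]^2 .$$

Its CATE is $\tau=1-a-b$, its product bound is $u=ab$, and its Fréchet bound is $w=\min(a,b)$. For a policy $\pi$ with values in $[0,1]$, define

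$$V(\pi)=\mathbb E[\tau\pi],\qquad H(\pi)=\mathbb E[u\pi].$$

Here $V$ is the welfare gain over treating nobody. If the potential outcomes are non-negatively correlated given $X$, then $\mathrm{FNA}(\pi)\le H(\pi)$, with equality under conditional independence (Li et al., 2023, Theorem 5.2). Every distribution of types can be realized with conditional independence, and we use this realization in all examples.

Fix $0<\lambda<1/4$ and write $L=\log(1/\lambda)$. Larger budgets never bind, because $u\le1/4$ whenever $\tau\ge0$. For a class $\Pi$, let

$$V_\Pi=\sup\{V(\pi):\pi\in\Pi,\ H(\pi)\le\lambda\},$$

and let $V^*$ be this value for the class of all policies. A *rule* is a policy that is a Borel function of the type. The *guarantee* of a class of rules is

$$r(\Pi,\lambda)=\inf V_\Pi/V^*,$$

where the infimum is over populations with $V^*>0$. The rule may therefore be tuned with full knowledge of the type distribution.

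We use Lagrange duality for one constraint (Luenberger, 1969, Section 8.6). It applies because the zero policy is strictly feasible.

**Lemma 3.1** (Duality). *If $\Pi$ is convex and contains the zero policy, then*

$$V_\Pi=\inf_{\eta\ge0}\Big[\eta\lambda+\sup_{\pi\in\Pi}\{V(\pi)-\eta H(\pi)\}\Big].$$

*The same holds with $w$ in place of $u$.*

Among all policies, the inner supremum is attained by treating when $\tau>\eta u$ (see Wu et al., 2025). This thresholds the odds ratio, since

$$\tau-\eta u=\mu_1(1-\mu_0)-(1+\eta)\mu_0(1-\mu_1).$$

### 3.2. Menus of Utilities

For any utility $U(T,Y)$, the conditional expected utility of each treatment is affine in the type. We allow more than two options, each with its own affine score.

**Definition 3.2.** A *$k$-menu rule* consists of affine functions $S_0,\dots,S_k$ of the type and numbers $q_0,\dots,q_k\in[0,1]$. It treats a unit with probability $q_j$, where $j$ is the smallest index maximizing $S_j$. The class $\Pi_k$ consists of all finite lotteries (convex combinations) of such rules.

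The case $k=1$ covers ordinary utilities and additive counterfactual utilities that do not depend on $X$. A larger menu can, for example, offer treatment under $k$ different schedules of rewards and penalties.

A *convex rule with $K$ cells* is a rule that is constant on each set of a partition of $[0,1]^2$ into at most $K$ convex Borel sets. Every $k$-menu rule is a convex rule with $k+1$ cells, because each cell is an intersection of open or closed half-planes.

## 4. Exact Guarantees for CATE-Based and Recommendation-Based Policy Learning

Li et al. (2023) consider the rewards

$$R(\pi;c,\rho)=\mathbb E[\pi\{Y(1)-c\}+\rho Y(0)(1-\pi)],\qquad \rho\in[0,1].$$

The choice $\rho=1$ gives CATE-based learning and $\rho=0$ gives recommendation. For constant $c$, the maximizer thresholds $\mu_1-\rho\mu_0=\tau+(1-\rho)\mu_0$ at $c$.

Let $\Pi_{\rm cost}$ contain the rules $\mathbb 1\{\tau>c\}+q\mathbb 1\{\tau=c\}$, with $c\in\mathbb R$ and $q\in[0,1]$. Let $\Pi_{\rm CATE}$ contain all rules that depend only on $\tau$. Let $\Pi_{\rm mon}$ contain all rules that are non-decreasing in $\mu_0$ at each fixed $\tau$. This last class includes $\Pi_{\rm CATE}$ and all the threshold rules above. It is closed under lotteries, maxima and minima.

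**Theorem 4.1** (Main result 1). *For every $0<\lambda<1/4$,*

*(a) $r(\Pi_{\rm cost},\lambda)=4\lambda$;*

*(b) $r(\Pi_{\rm CATE},\lambda)=r(\Pi_{\rm mon},\lambda)=16\lambda/(1+12\lambda)$.*

**Remark 4.2.** Treating each unit with positive CATE with probability $4\lambda$ already retains the fraction $4\lambda$. In the worst case, tuning a constant cost does no better than this lottery. The experiments of Li et al. use $\lambda\approx0.02$, where the two guarantees are about 8% and 26%.

## 5. Sharp Bounds for Menus of Utilities

We now allow arbitrary affine scores. A small example shows the obstacle.

**Example 5.1.** The types $(0,1-t)$ and $(1-t,0)$ both have CATE $t$ and cannot be harmed. Their midpoint has the same CATE and harm $(1-t)^2/4$. Any convex cell containing both safe types contains the risky one. For $\lambda<1/8$, this gives

$$r(\Pi_1,\lambda)\le\frac{1+24\lambda}{2+16\lambda},$$

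which is below 64% at $\lambda=0.02$.

The general construction spreads desirable types along an odds-ratio contour and places undesirable types at the midpoints of distant pairs. Define

$$\Phi(\Delta)=\max_{0\le D\le\Delta}\Big(1-\frac D\Delta\Big)\tanh^2\frac D2,\qquad \ell_+=L+2\log L+16 .$$

**Theorem 5.2** (Main result 2). *For every $0<\lambda<1/4$ there is $\ell_->0$, depending only on $\lambda$ and satisfying $\ell_-\ge L-2\log L-6$, such that for all $k\ge1$,*

$$\Phi(\ell_-/k)\ \le\ 1-r(\Pi_k,\lambda)\ \le\ \Phi(\ell_+/k).$$

*The lower bound also holds for lotteries over all convex rules with $k+1$ cells. The upper bound needs only lotteries over rules that treat when $\mu_1-\rho_j\mu_0>c_j$ for at least one $j\le k$, with all $\rho_j>0$.*

The formula has a direct interpretation. In logarithmic coordinates the contour has length about $L$. If each of $k$ cells covers an arc of length $D$, a fraction $1-kD/L$ of the desirable types is left untreated. Spending the unused budget on midpoints loses at least a fraction $\tanh^2(D/2)$ of its value. The worst population maximizes the product.

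**Corollary 5.3.**

*(a) For fixed $k$ and $\lambda\to0$, $r(\Pi_k,\lambda)=(1+o(1))\,k\log L/L$.*

*(b) For fixed $\lambda$ and $k\to\infty$, $1-r(\Pi_k,\lambda)$ is of exact order $k^{-2}$.*

*(c) As $\lambda,\varepsilon\to0$, the least $k$ with $r(\Pi_k,\lambda)\ge1-\varepsilon$ is $(1+o(1))L/\sqrt{27\varepsilon}$.*

**Remark 5.4** (The range of $\rho$). The upper bound uses the rewards $R(\pi;c,\rho)$ with $\rho$ allowed to exceed 1. For lotteries over single rewards, this change raises the guarantee from order $\lambda$ to $(1+o(1))\log L/L$. No other utility common to all units improves the leading term.

The product bound is smoother than the Fréchet bound, which helps estimation. For representation by utilities, the Fréchet bound is simpler.

**Proposition 5.5.** *If $w$ replaces $u$ in the constraint, for both the menu and the benchmark, then $r(\Pi_2,\lambda)=1$.*

## 6. Covariate-Dependent Utilities and Adaptive Calls

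A designer who knows $u(x)$ can use the cost $c(x)=\eta u(x)$ to obtain the optimal threshold. We show that without such detailed knowledge, covariate-dependent utilities face the lower bound of Section 5.

Let $X$ be uniform on $\{1,\dots,N\}$, with unknown types and conditionally independent potential outcomes. In a *call of size $K$*, an algorithm submits $K$ affine scores for each $x$ and receives the smallest maximizing index for each $x$. A call of size 2 thus returns the exact optimal policy for an arbitrary utility $U(X,T,Y)$.

The algorithm makes calls of fixed sizes $K_1,\dots,K_m$, choosing the scores adaptively, and outputs any policy $\hat\pi$. It may use internal randomness and $n$ bits of side information that depend arbitrarily on the population. A randomized trial of $n$ units is a special case: its covariates and assignments are internal randomness, and its outcomes are $n$ bits.

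**Theorem 6.1** (Main result 3). *Fix $0<\lambda<1/4$. There is $v_\lambda>0$ such that, for every $k\ge1$ and $\delta\in(0,1)$, there are $c_0>0$, $n_0$ and $N_0$ with the following properties for all $N\ge N_0$.*

*(a) Suppose $n\le c_0N$ and $\prod_iK_i\le k+1$. For every algorithm there is a population with $V^*\ge v_\lambda$ in which, with probability at least $1-\delta$, whatever the side information,*

$$\frac{V(\hat\pi)}{V^*}\le1-\Phi(\ell_-/k)+\delta+2\Big(\frac{\mathrm{FNA}(\hat\pi)}\lambda-1\Big)_+ .$$

*(b) There is an algorithm using $n_0$ suitably chosen bits and $\lceil\log_2k\rceil+1$ calls of size 2 such that, in every population, with probability at least $1-\delta$,*

$$\mathrm{FNA}(\hat\pi)\le\lambda,\qquad V(\hat\pi)\ge\{1-\Phi(\ell_+/k)\}V^*-\delta .$$

Let $m^*$ be the least number of calls of size 2 that can meet the budget with relative loss $\varepsilon$ for all large $N$. Here we require arbitrarily small additive loss and failure probability, using side information whose length does not grow with $N$. Apply (a) with $k=2^{m^*}-1$, and (b) with $k=\lceil\ell_+/\Phi^{-1}(\varepsilon)\rceil$. Since $\Phi^{-1}(\varepsilon)\sim\sqrt{27\varepsilon}$,

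$$m^*=\log_2\log(1/\lambda)+\tfrac12\log_2(1/\varepsilon)+O(1)\qquad\text{as }\lambda,\varepsilon\to0 .$$

## 7. Conclusion

We have quantified the worst-case welfare cost of controlling the product bound through the utility. Tuning a constant cost can be as poor as a lottery, and no fixed menu size retains a constant fraction of the gain as the budget shrinks. This supports modeling the harm constraint explicitly, as Li et al. (2023) do.

Our benchmark is the unrestricted optimum, and particular populations may lose much less than the worst case. Theorem 5.2 is asymptotically sharp, but its two sides are far apart at moderate budgets. The side information in Theorem 6.1(b) describes a suitable lottery over menus, and we do not study how to learn it from data.

## References

Athey, S. and Wager, S. Policy learning with observational data. *Econometrica*, 2021.

Ben-Michael, E., Imai, K., and Jiang, Z. Policy learning with asymmetric counterfactual utilities. arXiv:2206.10479, 2022.

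Hart, S. and Nisan, N. The menu-size complexity of auctions. *EC*, 2013.

Jin, Y. and Egami, N. Conformal policy learning with distribution-free safety guarantees. arXiv:2609.17296, 2026.

Kallus, N. What's the harm? Sharp bounds on the fraction negatively affected by treatment. arXiv:2205.10327, 2022.

Kitagawa, T. and Tetenov, A. Who should be treated? Empirical welfare maximization methods for treatment choice. *Econometrica*, 2018.

Koch, B. and Imai, K. Statistical decision theory with counterfactual loss. arXiv:2505.08908, 2025.

Lambert, N. and Shoham, Y. Eliciting truthful answers to multiple-choice questions. *EC*, 2009.

Li, H., Zheng, C., Cao, Y., Geng, Z., Liu, Y., and Wu, P. Trustworthy policy learning under the counterfactual no-harm criterion. *ICML*, 2023.

Lubin, M., Vielma, J. P., and Zadik, I. Mixed-integer convex representability. *Mathematics of Operations Research*, 2022.

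Luenberger, D. G. *Optimization by Vector Space Methods*. Wiley, 1969.

Madow, W. G. On the theory of systematic sampling, II. *Annals of Mathematical Statistics*, 1949.

McClure, D. E. and Vitale, R. A. Polygonal approximation of plane convex bodies. *Journal of Mathematical Analysis and Applications*, 1975.

Nisan, N., Rudich, S., and Saks, M. Products and help bits in decision trees. *SIAM Journal on Computing*, 1999.

Richens, J. G., Beard, R., and Thompson, D. H. Counterfactual harm. arXiv:2204.12993, 2022.

Scauda, M., Freidling, T., and Zhao, Q. Counterfactual optimization of policy interventions: Lexical ordering and leapfrogging. arXiv:2608.20505, 2026.

Wu, P., Ding, P., Geng, Z., and Liu, Y. Quantifying individual risk for binary outcomes. arXiv:2402.10537, 2024.

Wu, P., Jiang, Q., and Luo, S. Safe individualized treatment rules with controllable harm rates. arXiv:2505.05308, 2025.

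## A. Proofs in Section 4

Put $\beta=4\lambda$. Define the safe type $\mathsf S_t=(0,1-t)$ and the risky type $\mathsf R_t=(\frac{1-t}2,\frac{1-t}2)$. Both have CATE $t$. Their harms are $0$ and $(1-t)^2/4$.

*Proof of Theorem 4.1(a).* If $\mathbb P(\tau>0)\le\beta$, then $\mathbb 1\{\tau>0\}$ is feasible and optimal. Otherwise, choose $c>0$ and $q$ to treat exactly a fraction $\beta$ of the population. The harm is at most $\beta/4=\lambda$. The treated units have the largest CATEs, so the gain is at least $\beta\,\mathbb E\tau_+\ge\beta V^*$.

For the converse, put mass $p\in(\beta,1)$ on $\mathsf R_{t+t^2}$ and the rest on $\mathsf S_t$. For small $t$, treating all risky units is infeasible. A feasible threshold rule therefore treats no safe unit and gains at most $p(t+t^2)$. Treating all safe units and risky mass $\beta$ is feasible, so $V^*\ge(1-p+\beta)t$. Let $t\to0$ and then $p\downarrow\beta$. □

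*Proof of Theorem 4.1(b).* Let $\pi$ be any feasible policy. We may set it to zero where $\tau\le0$. Define

$$v=\mathbb E[4u\mid\tau],\qquad f=\mathbb E[\pi\mid\tau],\qquad y=\mathbb E[4u\pi\mid\tau].$$

On $\{\tau>0\}$ these lie in $[0,1]$, and $(1-4u)(1-\pi)\ge0$ gives $v+f\le1+y$. Hence

$$vf\le(1+y)^2/4\le(1+3y)/4 .$$

This also holds on $\{\tau\le0\}$, where $f=y=0$. Feasibility gives $\mathbb Ey\le\beta$.

For $\eta\ge0$, the supremum of $V-\eta H$ over $\Pi_{\rm CATE}$ is $\Lambda=\mathbb E(\tau-\eta v/4)_+$. Thus

$$V(\pi)=\mathbb E[\tau f]\le\Lambda+\frac\eta4\mathbb E[vf]\le\Lambda+\frac{\eta(1+3\beta)}{16}\le\frac{1+3\beta}{4\beta}(\Lambda+\eta\lambda).$$

Lemma 3.1 gives $r(\Pi_{\rm CATE},\lambda)\ge4\beta/(1+3\beta)$.

For the converse, put masses $\frac{1-\beta}2,\frac{1-\beta}2,\beta$ on $\mathsf S_t,\mathsf R_t,\mathsf R_{2t}$. Treating $\mathsf S_t$ and $\mathsf R_{2t}$ is feasible, so $V^*\ge t(1+3\beta)/2$. Every $\pi\in\Pi_{\rm mon}$ has $\pi(\mathsf S_t)\le\pi(\mathsf R_t)$. Its gain is therefore at most $2t$ times its treated risky mass. Feasibility bounds that mass by $\beta/(1-2t)^2$. Letting $t\to0$ gives $r(\Pi_{\rm mon},\lambda)\le4\beta/(1+3\beta)$. Since $\Pi_{\rm CATE}\subset\Pi_{\rm mon}$, both guarantees equal this value. □

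## B. Proofs in Section 5

For $\eta>0$, write $\kappa=1+\eta=e^{2h}$ and use the affine coordinates

$$A=e^{-h}(1+\eta a),\qquad B=e^{-h}(1+\eta b).$$

The square of types becomes $[e^{-h},e^h]^2$. Expanding gives

$$\eta(\tau-\eta u)=\kappa(1-AB),\qquad \eta^2u=\kappa(A-e^{-h})(B-e^{-h}),\qquad \eta\tau=\kappa+1-e^h(A+B).\tag{1}$$

### B.1. The Hard Population

**Lemma B.1.** *Let $\eta,\alpha>0$ and $0<\ell<\log\kappa$. Put*

$$\tau_0=\frac{\kappa+1-2\sqrt\kappa\cosh(\ell/2)}\eta>0,\qquad W=\frac1\alpha\log\Big(1+\frac2\alpha\Big),\qquad \Delta=\frac{\ell}{(1+2\alpha)k},$$

*and suppose that*

$$\eta\lambda\{1+(1+W)/\tau_0\}\le1.\tag{2}$$

*Then there are a type distribution $Q$, a set $\Gamma$ and $\zeta\in(0,\eta]$ such that $\tau=\eta u$ on $\Gamma$, $H(\mathbb 1_\Gamma)=\lambda$, and every convex rule $q$ with $k+1$ cells satisfies*

$$V(q)-\zeta\{H(q)-\lambda\}\le\{1-\Phi(\Delta)\}\eta\lambda.\tag{3}$$

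*Proof.* Let $D\in(0,\Delta)$ attain $\Phi(\Delta)$. Set $\chi=\tanh^2(D/2)$ and $\zeta=\eta(1-\chi)$.

**Step 1: the types.** For $s\in I=[-\ell/2,\ell/2]$, let $\gamma(s)$ be the type with $(A,B)=(e^s,e^{-s})$. Put $\Gamma=\gamma(I)$. By (1), on $\Gamma$ we have $\tau=\eta u\ge\tau_0$, and therefore $1-\zeta u/\tau=\chi$.

Let $m(s,s')$ be the midpoint of $\gamma(s)$ and $\gamma(s')$, and put $d=|s-s'|$. At this type, $\tau_0\le\tau\le1$ and $AB=\cosh^2(d/2)$. By (1),

$$\eta u=\tau+(\kappa/\eta)\sinh^2(d/2)\ge\tau\cosh^2(d/2).$$

Since $\sinh(y)/y$ is increasing, for $d\ge D$ we obtain

$$1-\frac{\zeta u}\tau\le1-\frac{\cosh^2(d/2)}{\cosh^2(D/2)}=-\chi\Big\{\frac{\sinh^2(d/2)}{\sinh^2(D/2)}-1\Big\}\le-\chi\Big(\frac{d^2}{D^2}-1\Big).\tag{4}$$

**Step 2: their weights.** Let $\omega(d)=\{\alpha D(d^2/D^2-1)\}^{-1}$ for $d\ge(1+\alpha)D$, and $\omega(d)=0$ otherwise. Then $2\int_0^\infty\omega=W$. Define a measure $\nu$ by

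$$\int f\,d\nu=\frac{\eta\lambda}\ell\Big\{\int_If(\gamma(s))\,ds+\iint_{I^2}f(m(s,s'))\,\omega(|s-s'|)\,ds\,ds'\Big\}.$$

Its mass is at most $\eta\lambda(1+W)$. Let $Q$ be the measure $\tau^{-1}\nu$, completed to a probability measure by an atom of mass $p$ at $(1,1)$. Condition (2) gives $p\ge\eta\lambda$. The atom and the weighted midpoints lie outside $\Gamma$. Hence $V(\mathbb 1_\Gamma)=\eta\lambda$ and $H(\mathbb 1_\Gamma)=\lambda$.

**Step 3: one convex cell.** For a convex Borel set $C$, put

$$S=\{s\in I:\gamma(s)\in C\},\qquad \mathcal J(C)=\int_C(\tau-\zeta u)\,dQ .$$

The map $s\mapsto|S\cap(-\infty,s]|$ is 1-Lipschitz and carries Lebesgue measure on $S$ to Lebesgue measure on $[0,|S|]$. The pairs in $S^2$ at distance at least $(1+\alpha)D$ therefore have area at least $(|S|-(1+\alpha)D)_+^2$.

The midpoints of all these pairs belong to $C$. Every other weighted midpoint contributes non-positively to $\mathcal J(C)$, by (4). It follows that

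$$\mathcal J(C)\le\frac{\eta\lambda\chi}\ell\Big\{|S|-\frac{(|S|-(1+\alpha)D)_+^2}{\alpha D}\Big\}-p\,\mathbb 1\{(1,1)\in C\}.$$

Because $y-y^2/(\alpha D)\le\alpha D/4$, the expression in braces is at most $(1+2\alpha)D$. Thus $\mathcal J(C)\le\eta\lambda\chi D/(k\Delta)$. If $C$ contains $(1,1)$, then $|S|\le\ell$ gives $\mathcal J(C)\le\eta\lambda-p\le0$.

**Step 4: all cells.** At most $k$ cells contribute positively, so $V(q)-\zeta H(q)\le\eta\lambda\chi D/\Delta$. Adding $\zeta\lambda=\eta\lambda(1-\chi)$ proves (3). □

*Proof of the lower bound in Theorem 5.2.* Under $Q$ we have $V^*\ge\eta\lambda$. Inequality (3) is preserved by lotteries. The loss is therefore at least $\Phi(\ell_-/k)$, where $\ell_-=\ell/(1+2\alpha)$. It remains to choose parameters satisfying (2).

As $\ell\to0$ and $\alpha\to\infty$, the left side of (2) tends to $\lambda\{\eta+(\sqrt\kappa+1)^2\}$. This is below 1 for small $\eta$, because $4\lambda<1$. So some $\ell_->0$ is always available.

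Suppose now that $L-2\log L-6>0$, which implies $L>10$. Choose

$$\eta=\frac1{4\lambda L^2}>100,\qquad \ell=\log\eta-2,\qquad\alpha=\frac1L .$$

Then $2\sqrt\kappa\cosh(\ell/2)\le\kappa/e+e\sqrt{1.01}\le\eta/2$, so $\tau_0\ge1/2$. Also $W=L\log(1+2L)\le L^2$. The left side of (2) is thus at most $(3+2L^2)/(4L^2)<1$. Finally, $\ell\le L$ gives

$$\ell_-=\frac{\ell}{1+2/L}\ge\ell-2\ge L-2\log L-6.\qquad\square$$

### B.2. The Matching Menu

For $\theta_1,\dots,\theta_k\in[-h,h]$, consider the rule

$$q=\mathbb 1\Big\{\min_j\,(Ae^{-\theta_j}+Be^{\theta_j})<2\Big\}.\tag{5}$$

Its $j$th inequality is equivalent to $\mu_1-\rho_j\mu_0>c_j$, where

$$\rho_j=e^{-2\theta_j},\qquad c_j=(\sqrt\kappa-\sqrt{\rho_j})^2/\eta .$$

It is a $k$-menu rule: option 0 withholds treatment with utility $Y$, and option $j$ treats with utility $(Y-c_j)/\rho_j$.

**Lemma B.2.** *Let $0<\eta\le1/\lambda$ and $\Delta=\ell_+/k$. There is a random rule of the form (5) whose mean $\bar q$ satisfies, at every type,*

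$$(\tau-\eta u)\,\bar q\ \ge\ \big[\{1-\Phi(\Delta)\}\tau-\eta u\big]_+ .\tag{6}$$

*Proof.* **Step 1: choosing the parameters.** Put $C=\{8/(1-\kappa^{-1})\}^{1/2}$. Define a symmetric measure $\sigma$ on $[-h,h]$. Its continuous part is the Stieltjes measure of

$$\theta\mapsto\theta+C\Big\{\sqrt{1-e^{-\theta-h}}-\sqrt{1-e^{\theta-h}}\Big\},$$

and has mass $2h+4\sqrt2$. Add an atom of mass $M=(\ell_+-2h-4\sqrt2)/2$ at each endpoint, so that the total mass is $\ell_+$. We have $2h\le L+1/4$. Also $L>\log4$ gives $\ell_+\le13.3L<e^4L/4$. Consequently,

$$M\ge\log L+5\ge1+\log(4\ell_+).\tag{7}$$

Let $\Theta:(0,\ell_+)\to[-h,h]$ be the quantile map of $\sigma$. Draw $\xi$ uniformly from $(0,1)$ and set $\theta_j=\Theta((j-1+\xi)\Delta)$. The preimage of an interval $J$ is an interval of length $\sigma(J)$. Hence $J$ contains some $\theta_j$ with probability $\min\{1,\sigma(J)/\Delta\}$.

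**Step 2: reduction to an interval.** If $AB\ge1$, then $q=0$ by the arithmetic–geometric mean inequality, and both sides of (6) vanish. Otherwise, write

$$A=e^s/\cosh y,\qquad B=e^{-s}/\cosh y,\qquad y>0.$$

Since $A,B\ge e^{-h}$, we have $|s|<h$. The rule treats this type exactly when some $\theta_j$ lies in $J=(s-y,s+y)$. Put $g=1-\eta u/\tau\in(0,1]$. The left side of (6) is non-negative, so it suffices to show

$$(1-\bar q)\,g\le\Phi(\Delta).\tag{8}$$

**Step 3: $J$ contains $h$ or $-h$.** If $M\ge\Delta$, then $\bar q=1$. Otherwise, take $D=M-1$ in the definition of $\Phi$. Using $\tanh^2(D/2)\ge1-4e^{-D}$, (7) and $\Delta\le\ell_+$, we get

$$\Phi(\Delta)\ge1-\frac{M-1}\Delta-\frac1{\ell_+}\ge1-\frac M\Delta\ge1-\bar q .$$

This proves (8) in this case.

**Step 4: $J\subset(-h,h)$.** By symmetry, assume $s\ge0$. Put

$$P=1-e^{s-h}\cosh y,\qquad P'=1-e^{-s-h}\cosh y .$$

Then $0<P\le P'$, and (1) gives

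$$\frac g{1-g}=\frac{\sinh^2y}{PP'}.\tag{9}$$

Moreover,

$$2P'\ge P+P'=2-e^{-h}\{\cosh(s-y)+\cosh(s+y)\}\ge1-\kappa^{-1},$$

so $C\ge2/\sqrt{P'}$.

The non-negative numbers $1-e^{s-y-h}$ and $1-e^{s+y-h}$ have mean $P$ and difference $2(1-P)\tanh y$. Their square roots therefore differ by at least $(1-P)\tanh y/\sqrt P$. With $D=\sigma(J)$, this gives

$$\frac D2\ge y+\frac{(1-P)\tanh y}{\sqrt{PP'}}.$$

Convexity of $\sinh$ on $[0,\infty)$ and the inequality $\sqrt{PP'}\ge P$ now yield

$$\sinh\frac D2\ge\sinh y\,\Big(1+\frac{1-P}{\sqrt{PP'}}\Big)\ge\frac{\sinh y}{\sqrt{PP'}}.$$

By (9), $g\le\tanh^2(D/2)$. Since $1-\bar q=(1-D/\Delta)_+$, inequality (8) follows. □

*Proof of the upper bound in Theorem 5.2.* Fix a feasible policy $\pi$ and $0<\eta\le1/\lambda$. Integrating (6) over the population shows that some realization $q$ satisfies

$$\eta\lambda+V(q)-\eta H(q)\ge\eta\lambda+\{1-\Phi(\Delta)\}V(\pi)-\eta H(\pi)\ge\{1-\Phi(\Delta)\}V(\pi).\tag{10}$$

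For $\eta=0$, the rule $\mathbb 1\{\tau>0\}$ gives at least $V^*$ on the left. For $\eta>1/\lambda$, the zero rule does, since $V^*\le1$. Lemma 3.1 completes the proof. □

### B.3. The Remaining Statements

*Proof of Corollary 5.3.* Write

$$\Phi(\Delta)=\max_{0\le v\le1}(1-v)\tanh^2(v\Delta/2).$$

This function is continuous and strictly increasing. Since $\max_v(1-v)v^2=4/27$, we have $\Phi(\Delta)\sim\Delta^2/27$ as $\Delta\to0$. Theorem 5.2 then gives (b). It also places the least $k$ in (c) between $\ell_-/\Phi^{-1}(\varepsilon)$ and $\lceil\ell_+/\Phi^{-1}(\varepsilon)\rceil$, which proves (c).

For (a), note that

$$\Delta\{1-\Phi(\Delta)\}=\min_{0\le D\le\Delta}\{D+(\Delta-D)\operatorname{sech}^2(D/2)\}.$$

Use $e^{-D}\le\operatorname{sech}^2(D/2)\le4e^{-D}$ and $De^{-D}\le1$. For large $\Delta$, the minimum lies between $\log\Delta$ and $1+\log(4\Delta)$. □

*Proof of Example 5.1.* Put mass $(1-t)/4$ on each safe type, $(1-t)/2$ on their midpoint, and $t$ on $(1,1)$. The cell containing $(1,1)$ has negative total gain. If the other cell omits the midpoint, it contains at most one safe type and gains at most $t/4$. Otherwise it gains at most $t$ and has harm $(1-t)^3/8$. Every 1-menu rule, and hence every lottery over such rules, therefore satisfies

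$$V\le t/4+6tH/(1-t)^3 .$$

For small $t$, we have $V^*\ge t\{(1-t)/2+4\lambda\}$. Let $t\to0$. □

*Proof of Proposition 5.5.* For every $\eta\ge0$, the unrestricted Lagrangian is maximized by $\mathbb 1\{\tau>\eta\min(a,b)\}$. This is the 2-menu rule with scores $0,\ \tau-\eta a,\ \tau-\eta b$ and treatment probabilities $0,1,1$. Apply Lemma 3.1 to both classes. □

## C. Proofs in Section 6

*Proof of Theorem 6.1(a).* Take $Q,\Gamma,\eta,\zeta$ from Appendix B.1. There $\eta$ depends only on $\lambda$, and we put $v_\lambda=\eta\lambda/2$. Draw the types $z_1,\dots,z_N$ independently from $Q$.

First fix the internal randomness and the side information, so that the algorithm is deterministic. Let $f=\tau-\zeta u$ and $\vartheta>0$. For a type distribution $Q'$, define

$$\psi_K(Q')=\sup_q\int e^{\vartheta fq}\,dQ',$$

where the supremum is over convex rules with $K$ cells. We claim that for independent types with any laws $Q_x$, and calls whose sizes have product $K$,

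$$\mathbb E\exp\Big\{\vartheta\sum_xf(z_x)\hat\pi(x)\Big\}\le\prod_x\psi_K(Q_x).\tag{11}$$

We induct on the number of calls. With no calls, $\hat\pi$ is fixed and (11) follows from independence. Otherwise, the first call partitions the square, for each $x$, into convex cells $C_{x,1},\dots,C_{x,K_1}$. Conditionally on all its answers, the types remain independent, each restricted to its reported cell. By induction, the left side of (11) is at most

$$\prod_x\sum_jQ_x(C_{x,j})\,\psi_{K/K_1}\big(Q_x(\cdot\mid C_{x,j})\big),$$

where null cells are omitted. Using a convex rule with $K/K_1$ cells inside each $C_{x,j}$ produces a convex rule with $K$ cells. Each factor is therefore at most $\psi_K(Q_x)$, which proves (11).

The variable $fq$ takes values in an interval of length at most $2+\eta$. Combining (3), (11), Hoeffding's lemma and Markov's inequality gives

$$V(\hat\pi)-\zeta\{H(\hat\pi)-\lambda\}\le\{1-\Phi(\ell_-/k)+\delta/4\}\eta\lambda,\tag{12}$$

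except with probability $e^{-2c_0N}$, where $c_0=\{\delta\eta\lambda/(8+4\eta)\}^2$. A union bound over at most $2^{c_0N}$ strings shows that (12) holds for all side information with probability tending to one. This remains true after averaging over the internal randomness.

The policy $\mathbb 1_\Gamma$ has harm $H_N\to\lambda$ in probability and gain $\eta H_N$. Scaling it down if necessary gives $V^*\ge\eta\min(H_N,\lambda)$. Hence $V^*\ge(1-\delta/4)\eta\lambda$ with probability tending to one.

For large $N$, the two events jointly have probability at least $1-\delta$. Some fixed population therefore satisfies the bound on $V^*$, and satisfies (12) with probability at least $1-\delta$. Divide (12) by $V^*$ and use $\zeta\le\eta$ and $H=\mathrm{FNA}$. □

*Proof of Theorem 6.1(b).* Let $G$ be a large integer. In Lemma B.2, restrict $\eta$ to $\{i/(G\lambda):1\le i\le G\}$ and $\xi$ to $\{(i-\frac12)/G:1\le i\le G\}$. Together with the zero rule, this gives a finite family $\mathcal F$ that does not depend on the population.

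Discretizing $\xi$ lowers each hitting probability by at most $1/G$. Rounding any $\eta\in[0,1/\lambda]$ up to the grid costs at most another $1/G$ in (10). By Lemma 3.1, some lottery over $\mathcal F$ has

$$H\le\lambda,\qquad V\ge\{1-\Phi(\ell_+/k)\}V^*-2/G .$$

Round its weights down to multiples of $1/(G|\mathcal F|)$, giving the remainder to the zero rule. This changes $V$ and $H$ by at most $1/G$. The rounded weights are the side information, and their length does not depend on $N$.

Draw a rule from this lottery independently for each $x$. For large $N$, Chebyshev's inequality shows that the resulting $V$ and $H$ are within $1/G$ of their means with probability at least $1-\delta$. Multiply the policy by $\lambda/(\lambda+2/G)$. It then meets the budget, and its total additive loss is at most $\delta$ if $G$ is large enough.

It remains to evaluate the chosen rules (5). Sort the $\theta_j$ and remove repetitions. The function $\theta\mapsto Ae^{-\theta}+Be^\theta$ is strictly convex, so binary search on comparisons of neighboring indices finds a minimizer in $\lceil\log_2k\rceil$ comparisons. One more comparison tests whether the minimum is below 2. Each comparison is an affine inequality in the type, and a call of size 2 performs one comparison for every $x$ at once. □
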